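# Classifying Polynomially Learnable Geometric Concepts by Algebraic Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A region of Euclidean space $E^r$ has degree at most $n$ if it is a union of cells in an arrangement of algebraic surfaces whose degrees sum to at most $n$. For each fixed $r$ we give a probabilistic polynomial time algorithm that learns these regions under every distribution. It uses $O((n^r+\log(1/\delta))/\varepsilon)$ examples, which is optimal up to a factor depending on $r$. Its hypotheses may have higher degree than the target. Conversely, on the real RAM with the four arithmetic operations, and with hypotheses that can be evaluated in polynomial time, every polynomially learnable class of regions has bounded degree. In that model, therefore, one algorithm learns every polynomially learnable class in $E^r$. With more examples, the method tolerates arbitrary labels. It also extends to spaces of any dimension when the data lie on an unknown variety of fixed dimension and polynomial degree.

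## 1. Introduction

Blumer, Ehrenfeucht, Haussler and Warmuth [BEHW86] carried Valiant's model of learning [V84] over to regions of Euclidean space. They characterized the learnable classes by the Vapnik-Chervonenkis dimension, and gave sufficient conditions for learning in polynomial time. Two of their examples are the plane regions bounded by one curve of fixed degree, and the Boolean combinations of $n$ half-planes. These examples suggest two questions about a fixed space $E^r$.

(1) Does learning remain polynomial when the degrees of the bounding surfaces grow along with their number?

(2) Which classes of regions are polynomially learnable in the real number model that [BEHW86] adopts?

Earlier work answers (1) in two special cases. A single polynomial inequality of degree $n$ is a half-space in $\Theta(n^r)$ dimensions, so it can be learned by linear programming, or in strongly polynomial time by [DTK23]. Boolean combinations of many inequalities of *fixed* degree are learned in [BGMST98] and [BBK97]. There, as in Theorem 14 of [BEHW86], the degree enters the exponent of the running time.

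Neither case covers the intersection of two plane regions bounded by curves of degree $n$. Listing the candidate regions on $m$ points takes time $m^{O(n^2)}$. The recent algorithm of [APS26] for functions of a few half-spaces gives $2^{n(\log n)^{O(1)}}$. We know of no earlier polynomial bound.

Our main result answers (1) affirmatively for every fixed $r$, with a probabilistic algorithm whose sample size has optimal order. It also leads to an answer to (2). If hypotheses must be evaluated in polynomial time by arithmetic and comparisons, then a class is polynomially learnable exactly when its regions have bounded degree. This second statement concerns single classes, and we do not characterize the learnable sequences of classes. Section 3 gives an Occam algorithm whose range dimension is independent of the sample size. It then treats arbitrary labels and data on varieties.

The algorithm makes no attempt to find the surfaces that bound the target. Without looking at the labels, it divides space into blocks so that *every* region of degree $n$ splits only a small part of them, measured by their share of the sample. It then labels each block by a majority vote.

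The blocks come from the polynomial partitions of Guth and Katz [GK15], which we build by the random interpolation method of Agarwal, Matoušek and Sharir [AMS13]. The existence of partitions with the parameters we need is essentially the oblivious regularity lemma of Tidor and Yu [TY24].

The difficulty is that the distribution may be concentrated on the partitioning surface itself. In range searching this is handled by perturbing the stored points [AMS13] or by further levels of partitioning [MP15]. A learner must also classify points it has not stored, and must keep the dimension of its hypothesis class small. We meet both needs with a symbolic perturbation of the whole space that is chosen independently of the sample. As far as we know, polynomial partitions have not previously been used in a learning algorithm.

**Notation.** The integer $r\ge1$ is fixed. Constants in $O(\cdot)$ and $\Theta(\cdot)$, and the polynomials written $\mathrm{poly}(\cdot)$, depend only on $r$ unless we say otherwise. Logarithms are base 2. The *dimension* of a class is its Vapnik-Chervonenkis dimension. We use two standard facts: a class of dimension at most $d\ge 1$ induces at most $(eM/d)^d$ subsets on $M\ge d$ points, and the union of classes of dimensions $d$ and $d'$ has dimension at most $d+d'+1$. A *component* is a connected component. "For small $u$" means for all $u$ in some interval $(0,u_0)$, where $u_0$ may depend on the objects under discussion.

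## 2. Polynomial Learnability

**Definition.** Algorithms run on a real RAM that performs $+,-,\times,\div$ and comparisons at unit cost and can toss fair coins. Running time is averaged over the coins and is worst case over inputs. A *hypothesis* is a deterministic program for this machine, possibly containing real constants, that decides membership in a subset of $E^r$. A polynomial time learner must return hypotheses that always halt in a number of steps polynomial in the length of the sample. Without such a requirement it could leave all its work to the hypothesis.

An algorithm is a *learning algorithm* for a class $C$ of Borel sets, with *sample size* $m(\varepsilon,\delta)$, if the following holds for every $c\in C$ and every distribution $P$. Given at least $m(\varepsilon,\delta)$ independent points from $P$ labeled by $c$, it returns $h$ such that $P(h\triangle c)\le\varepsilon$ with probability at least $1-\delta$.

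The class is *polynomially learnable* if a polynomial time algorithm does this with sample size polynomial in $1/\varepsilon$ and $1/\delta$. For a sequence $\{C_n\}$, one algorithm must serve for all $n$ without being told $n$, and the sample size must also be polynomial in $n$.

**Definition.** A *cell* of real polynomials $p_1,\dots,p_s$ is a component of a set
$$\{x:\operatorname{sign}p_i(x)=\sigma_i\text{ for all }i\},\qquad \sigma\in\{-1,0,1\}^s .$$
A region has *degree at most $n$* if it is a union of cells of polynomials with $\sum_i\deg p_i\le n$. For $n\ge1$, the class of these regions in $E^r$ is denoted $R_n$.

**Example.** $R_n$ contains the Boolean closure of any $n$ half-spaces. $R_{2n}$ contains all unions of $n$ balls, and all sets $\{p\ge0\}\cap\{q\ge0\}$ with $p,q$ of degree $n$. Every set of at most $m$ points is in $R_{2m}$.

On the line, $R_n$ is easy to learn. Cut the sample into $t$ consecutive blocks of about equal size. At most $n$ blocks contain both labels, so majority votes within the blocks are accurate once $t$ is much larger than $n$. We shall obtain the same effect in $E^r$.

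Our main results are the following.

**Theorem 1.** Let $r$ be fixed.

(a) The dimension of $R_n$ is $\Theta(n^r)$.

(b) There is a probabilistic polynomial time algorithm $A$ that, for every $n$, is a learning algorithm for $R_n$ with sample size
$$O\!\left(\frac{n^r+\log(1/\delta)}{\varepsilon}\right).$$
In particular, $\{R_n\}$ is polynomially learnable.

By (a) and the lower bound of [EHKV89], this sample size has optimal order for small $\varepsilon$ and $\delta$, even among learners with unlimited time.

**Theorem 2.** In the model above, the following are equivalent for a class $C$ of regions in $E^r$:

(i) $C\subseteq R_n$ for some $n$.

(ii) $C$ is polynomially learnable.

(iii) The algorithm $A$ learns $C$ with sample size $O(\varepsilon^{-1}\log(2/\delta))$, where the constant depends on $C$.

The proofs occupy the rest of this section. We first record what we need from real algebraic geometry.

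**Proposition 3.** Let $F$ and $g$ be nonzero polynomials on $E^r$ of degrees at most $D$ and $n$, where $D,n\ge1$.

(a) The set $\{F\ne0\}$ has $O(D^r)$ components [W68].

(b) The set $\{g=0\}$ meets $O(nD^{r-1})$ of these components [BB12].

(c) Any $s\ge 1$ polynomials of degree at most $D$ have $O((sD)^r)$ cells [PR93].

The bound of [BB12] gives (b) when $2n\le D$. In the other case (b) follows from (a).

**Proposition 4** ([C75], [R92], [BPR06]). When the number of variables is fixed, the following tasks take polynomially many operations, measured in the degrees and the length of the input.

(a) Given a polynomial $F(u,y)$ with $y\in E^r$, compute a cylindrical decomposition for $F$. This partitions $E^{1+r}$ into pieces on each of which $F$ has constant sign. Each piece $G$ is given by a Boolean combination of polynomial sign conditions, and each nonempty slice $G_u=\{y:(u,y)\in G\}$ is connected.

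(b) Decide a first-order sentence about the ordered field of real numbers.

For rational inputs, both tasks also take polynomially many bit operations.

We now define the perturbation. It depends on an integer $t\ge1$, which will be roughly the number of blocks.

**Definition.** List the monomials in $r$ variables as $\mu_0,\mu_1,\dots$ in order of nondecreasing degree, so that $\deg\mu_k=O(k^{1/r})$. For points $y_0,\dots,y_k$ write
$$[y_0,\dots,y_k]=\det\big(\mu_a(y_i)\big)_{0\le i,a\le k}.$$
Put $b=1+\deg\mu_{2t}$ and $K=(2t+1)rb^r$, and define
$$\tau_u(x)=1+ux_1+u^2x_2+\dots+u^rx_r,$$
$$\varphi_u(x)=\big(\tau_u(x),\ \tau_u(x)^b,\ \dots,\ \tau_u(x)^{b^{r-1}}\big),\qquad \Psi_u(x)=x+u^K\varphi_u(x).$$

The map $\Psi$ is polynomial in $(u,x)$ of degree $\mathrm{poly}(t)$, and $\Psi_u(x)\to x$ as $u\to0$. The algorithm treats $u$ as an indeterminate. In the proofs we give it a small real value, chosen to satisfy finitely many conditions at a time.

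**Lemma 5.** If $k\le2t$ and $z_0,\dots,z_k\in E^r$ are distinct, then $[\Psi_u(z_0),\dots,\Psi_u(z_k)]$ is a nonzero polynomial in $u$.

*Proof.* Consider
$$W(u,v)=[\,z_0+v\varphi_u(z_0),\ \dots,\ z_k+v\varphi_u(z_k)\,].$$
If $\mu_a$ has exponent vector $\alpha$, then $\mu_a(\varphi_u(x))=\tau_u(x)^{e_a}$, where $e_a=\sum_j\alpha_jb^{j-1}$. Since every $\alpha_j<b$, the numbers $e_a$ are distinct and less than $b^r$. The coefficient of $v^{\sum_a\deg\mu_a}$ in $W$ is $\det(\tau_u(z_i)^{e_a})$.

For small $u$ the numbers $\tau_u(z_i)$ are positive and distinct. By Descartes' rule, a nonzero combination of $k+1$ distinct powers has at most $k$ positive roots. Hence this determinant is nonzero, and $W\ne0$.

The degree of $W$ in $u$ is at most $\sum_a re_a<K$. So the substitution $v=u^K$ sends distinct monomials of $W$ to distinct powers of $u$, and $W(u,u^K)\ne0$. ∎

**Definition.** For distinct points $z_1,\dots,z_k$ with $1\le k\le2t$, the *cut* through them is the polynomial
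$$f(u,y)=[\,y,\Psi_u(z_1),\dots,\Psi_u(z_k)\,].$$
By Lemma 5, $f(u,\Psi_u(x))$ vanishes identically in $u$ exactly when $x$ is one of the $z_i$. Every other point $x$ lies on the positive or negative *side* of the cut, according to the sign of $f(u,\Psi_u(x))$ for small $u$.

A cut has degree $O(k^{1/r})$ in $y$ and $\mathrm{poly}(t)$ in $u$. It can be computed in time $\mathrm{poly}(t)$, and so can the side of a point, which is the sign of the lowest nonzero coefficient in $u$.

A *weighted set* is a finite subset of $E^r$ whose points carry positive weights. A cut *splits* a weighted set if each side contains at most $7/8$ of its weight. The next two lemmas adapt the construction of [AMS13].

**Lemma 6.** Let $S_1,\dots,S_k$ be disjoint nonempty weighted sets, with $1\le k\le2t$. Choose $z_i\in S_i$ independently, with probabilities proportional to the weights. With probability at least $1/3$, the cut through $z_1,\dots,z_k$ splits at least $k/4$ of the sets.

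*Proof.* Fix $i$ and all $z_j$ with $j\ne i$, and scale $S_i$ to have weight 1. For distinct $x,x'\in S_i$, draw an arc $x\to x'$ if $x'$ is on the positive side when $z_i=x$. Exchanging $x$ and $x'$ exchanges two rows of a determinant, so the arcs form a tournament.

Let $a$ be the weight of the set of points whose out-neighbors weigh more than $7/8$. Sum the product of the end weights over all arcs that start at such a point. If $a>0$, this gives
$$\tfrac78a<\tfrac12a^2+a(1-a),$$
so $a<1/4$. The same holds for in-neighbors. Thus $S_i$ is split with probability greater than $1/2$.

The expected number of sets split therefore exceeds $k/2$. Since the number is at most $k$, it is at least $k/4$ with probability at least $1/3$. ∎

**Lemma 7.** Given a weighted set $S$ of total weight 1, one can compute in time $\mathrm{poly}(|S|,t)$ a product $F(u,y)$ of cuts and a set $Z\subseteq S$ such that:

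(a) $|Z|=O(t)$, and $F$ has degree $O(t^{1/r})$ in $y$ and $\mathrm{poly}(t)$ in $u$;

(b) for $x\in E^r$, the polynomial $F(u,\Psi_u(x))$ vanishes identically in $u$ exactly when $x\in Z$;

(c) any subset of $S\setminus Z$ that lies on a single side of each cut has weight at most $1/t$.

*Proof.* We add cuts one at a time, and let $Z$ be the set of points through which they were drawn. A *group* is a maximal subset of $S\setminus Z$ that lies on a single side of each cut so far.

Let $J\ge0$ be least with $(8/7)^J\ge t$. There are phases $j=1,\dots,J$. At the start of phase $j$ every group weighs at most $(7/8)^{j-1}$. Call a group *heavy* if it weighs more than $(7/8)^j$. There are fewer than $(8/7)^j\le2t$ heavy groups.

While there are $k\ge1$ heavy groups, repeat the experiment of Lemma 6 on them until it succeeds, and add the resulting cut. This takes at most three trials on average. A group that is split leaves no heavy part, and any other heavy group leaves at most one. So $k$ falls to at most $3k/4$.

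Numbering the cuts of phase $j$ from $l=0$, cut $l$ therefore passes through at most $(8/7)^j(3/4)^l$ points. These bounds sum over $j$ and $l$ to $O(t)$, and their $r$-th roots sum to $O(t^{1/r})$. This proves (a). Part (b) follows from Lemma 5, and (c) holds at the end of phase $J$. ∎

Next we pull the components of $\{y:F(u,y)\ne0\}$ back to the unperturbed space. They are found by the adjacency method of [SS83].

**Lemma 8.** From $F$ and $Z$ one can compute in time $\mathrm{poly}(t)$ a partition of $E^r$ into $O(t)$ *blocks* with the following properties.

(a) Each point of $Z$ is a block by itself.

(b) Let $x,x'\notin Z$. For small $u$, the points $\Psi_u(x)$ and $\Psi_u(x')$ lie in the same component of $\{F(u,\cdot)\ne0\}$ if $x,x'$ share a block, and in different components otherwise.

(c) The blocks are given as Boolean combinations, of size $\mathrm{poly}(t)$, of sign conditions on polynomials of degree $\mathrm{poly}(t)$.

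*Proof.* Apply Proposition 4(a) and keep the pieces on which $F\ne0$. For two pieces $G,G'$, the set of $u$ for which $G_u$ meets the closure of $G'_u$ is semialgebraic. So this relation either holds for small $u$ or fails for small $u$. Which case occurs is expressed by a sentence in $2r+3$ variables, and is decided by Proposition 4(b).

Join two pieces if the relation holds for small $u$ in either direction. The nonempty slices are connected. Hence, for small $u$, the components of $\{F(u,\cdot)\ne0\}$ are the nonempty unions of slices over the components of this graph. By Proposition 3(a) there are $O(t)$ of them.

For $x\notin Z$, the point $(u,\Psi_u(x))$ stays in one of the retained pieces for small $u$. Assign $x$ to the graph component containing that piece. Together with the singletons of $Z$, this defines blocks satisfying (a) and (b).

Finally, let $q(u,y)$ be a polynomial used in describing the pieces, and write $q(u,\Psi_u(x))=\sum_jq_j(x)u^j$. Its sign for small $u$ is that of the first nonzero $q_j(x)$, or zero if there is none. This gives (c). ∎

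The target may have sample points on its boundary, where a perturbation could change their labels. The next lemma removes this difficulty by the device of [PR93].

**Lemma 9.** Let $c\in R_n$ and let $S$ be finite. There is a polynomial $g$ of degree at most $4n+2$, with no zero in $S$, such that no component of $\{g\ne0\}$ meets both $S\cap c$ and $S\setminus c$.

*Proof.* Let $c$ be a union of cells of $p_1,\dots,p_s$. Choose $\rho>\max_{x\in S}|x|$, and choose $\eta>0$ smaller than every nonzero $|p_i(x)|$ with $x\in S$. For $0<\zeta<\eta$ put
$$g(y)=(\rho^2-|y|^2)\prod_i\big(p_i(y)^2-\eta^2\big)\big(p_i(y)^2-\zeta^2\big).$$
This has no zero in $S$. For $x\in S$, consider the compact set of points $y$ with $|y|\le\rho$ such that
$$|p_i(y)|\le\zeta\ \text{ if }p_i(x)=0,\qquad \operatorname{sign}(p_i(x))\,p_i(y)\ge\eta\ \text{ otherwise}.$$
Let $L_\zeta(x)$ be the component of $x$ in this set. It contains the component of $x$ in $\{g\ne0\}$.

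As $\zeta$ decreases to 0, the compact connected sets $L_\zeta(x)$ decrease, so their intersection is connected. On the intersection each $p_i$ has the same sign as at $x$. The intersection therefore lies in the cell of $x$. Since $S$ is finite, we can choose $\zeta$ so small that, for every $x\in S$, the set $L_\zeta(x)$ contains no point of $S$ outside the cell of $x$. ∎

**Definition.** A block is *mixed* by $c$ if it meets both $S\cap c$ and $S\setminus c$.

**Theorem 10.** There is a constant $\kappa\ge1$, depending only on $r$, with the following property. For every partition produced by Lemmas 7 and 8, every $n$ and every $c\in R_n$, the blocks mixed by $c$ have total weight at most $\kappa n t^{-1/r}$.

*Proof.* Take $g$ from Lemma 9. Choose $u$ so small that Lemma 8(b) applies to all pairs in $S\setminus Z$, and that each $x\in S$ lies in the same component of $\{g\ne0\}$ as $\Psi_u(x)$.

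A mixed block is not a singleton, so it corresponds to a component of $\{F(u,\cdot)\ne0\}$. This component contains points of two different components of $\{g\ne0\}$, and hence meets $\{g=0\}$. Distinct blocks give distinct components. By Proposition 3(b) there are therefore $O(nt^{1-1/r})$ mixed blocks.

Each factor of $F(u,\cdot)$ has constant sign on a component. So a mixed block lies on a single side of each cut, and it weighs at most $1/t$ by Lemma 7(c). ∎

*Proof of Theorem 1(a).* Take $\lfloor n/r\rfloor$ hyperplanes normal to each axis. One point from each full-dimensional cell gives a shattered set of size at least $(n/r)^r$.

Conversely, suppose $R_n$ shatters $S$. Give $S$ uniform weights and form the partition with $t=\lceil(2\kappa n)^r\rceil$. Some $c\in R_n$ mixes every block that contains at least two points of $S$. By Theorem 10, at least half the points of $S$ are then alone in their blocks. Hence $|S|=O(t)=O(n^r)$. ∎

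**Definition.** $B_t$ is the class of all sets that are unions of blocks of some partition produced with parameter $t$, from any weighted set and any coin tosses.

By Lemma 8(c), $B_t\subseteq R_{\mathrm{poly}(t)}$. The dimension of $B_t$ is much smaller than this inclusion suggests, because all its members use the same map $\Psi$.

**Lemma 11.** The dimension of $B_t$ is $O(t)$.

*Proof.* Let $Y$ be a set of $M$ points shattered by $B_t$, and fix $2^M$ members that shatter it. Choose $u$ so small that $\Psi_u$ is injective on $Y$, and that Lemma 8(b) applies on $Y$ for each of the partitions involved.

Let $h$ be one of these members, with polynomial $F$ and set $Z$. The points of $Z$ are mapped to zeros of $F(u,\cdot)$. So $\Psi_u(h\cap Y)$ is the trace on $\Psi_u(Y)$ of a union of components of $\{F(u,\cdot)\ne0\}$, together with at most $|Z|=O(t)$ further points.

That union of components belongs to $R_D$ with $D=O(t^{1/r})$, and $R_D$ has dimension $O(t)$ by Theorem 1(a). Thus for some $d=O(t)$, either $M<d$ or $2^M\le(eM/d)^{2d}$. In both cases $M=O(t)$. ∎

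We now apply boosting [S90], [F95].

**Lemma 12.** There are classes $H_n$ of dimension $O(n^r)$ and a polynomial time algorithm with the following property. Given an $m$-sample of any $c\in R_n$, but not $n$, it returns $h_1,\dots,h_T\in H_n$, with $T=O(\log 2m)$, such that each sample point is classified correctly by at least $3T/4$ of them.

*Proof.* Let $H_n$ be the union of the classes $B_t$ over the powers of two $t\le2(10\kappa n)^r$. By Lemma 11 and a geometric sum, its dimension is $O(n^r)$.

Suppose weights of total 1 are given on the distinct sample points. For $t=1,2,4,\dots$, form the partition and label each block by its weighted majority, using 0 for ties. Stop when the weighted error is at most $1/10$. Errors occur only in mixed blocks, so by Theorem 10 the procedure stops with a member of $H_n$. Every $m$-sample is also a sample of a concept in $R_{2m}$. Hence $t=O(m^r)$ always, and the time is polynomial in $m$.

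Call this procedure $T=\lceil9\log2m\rceil$ times. In each call, a point misclassified by $j$ earlier hypotheses has weight proportional to $2^j$. Before normalization, the total weight starts at no more than $m$ and grows by a factor of at most $1.1$ per call. A point misclassified $j$ times in all thus satisfies $2^j\le m(1.1)^T$, and so $j\le\log m+0.138\,T\le T/4$. ∎

The last ingredient is a theorem of Larsen and Ritzert, which builds on Hanneke's subsampling scheme [H16].

**Proposition 13** ([LR22]). Let $H$ be a class of dimension $d\ge1$ satisfying the usual measurability conditions. Suppose that a procedure, given any sample of the target, returns a vote over members of $H$ in which each sample point receives its correct label from at least $3/4$ of the voters. From an $m$-sample one can form, in polynomial time, at most $m$ subsamples with the following property. If the procedure is run on each of them, then with probability at least $1-\delta$ the majority of the resulting majority votes has error $O((d+\log(1/\delta))/m)$.

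*Proof of Theorem 1(b).* Let $A$ be the algorithm of Proposition 13, using the procedure of Lemma 12. For targets in $R_n$ the proposition applies with $H=H_n$; measurability is discussed in the Appendix. The algorithm runs in polynomial time. Its hypotheses can be evaluated in time $\mathrm{poly}(m)$, by Lemma 8(c) and the bound $t=O(m^r)$. ∎

For Theorem 2 we need to reduce the number of voters. The argument is that of Moran and Yehudayoff [MY16].

**Lemma 14.** Let a probability distribution be given on $h_1,\dots,h_T\in R_N$. Suppose it classifies each point of a labeled sample correctly with probability at least $3/4$. There is an odd number $k=O(\log2N)$, depending only on $N$ and $r$, such that the majority of $k$ independent draws is consistent with the sample with probability at least $1/2$.

*Proof.* The sets $\{j:x\in h_j\}$, for $x\in E^r$, form a class on $\{1,\dots,T\}$. Suppose it shatters $q\ge1$ indices. The corresponding regions are defined by at most $qN$ polynomials of degree at most $N$, and these must have at least $2^q$ cells. Proposition 3(c) gives $2^q=O((qN^2)^r)$, so $q=O(\log2N)$.

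By [VC71], $O(\log2N)$ draws estimate the probabilities of all these sets to within $1/5$, with probability at least $1/2$. The claim follows because $3/4-1/5>1/2$. ∎

*Proof that (i) implies (iii), and (iii) implies (ii).* These follow from Theorem 1(b) and the definitions. ∎

*Proof that (ii) implies (i).* The first half follows the plan of Schapire's proof that learnable Boolean concepts have small circuits [S90]. The second half is an elementary case of the theorem of [MS94] on limits of definable sets.

Call a set *$s$-simple* if membership in it is determined by the signs of $s$ polynomials of degree at most $s$. Such a set is in $R_{s^2}$.

On samples of size $m(1/4,1/2)$, the hypotheses of a polynomial learner for $C$ halt within a fixed number of steps. Such a program unfolds into a tree of bounded depth, whose tests are signs of rational functions of bounded degree. So all these hypotheses are $s_0$-simple for one value of $s_0$.

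Fix $c\in C$ and a finite set $S$. For every distribution on $S$, some $s_0$-simple set has error at most $1/4$. By the minimax theorem, some distribution on finitely many $s_0$-simple sets is correct at each point of $S$ with probability at least $3/4$. By Lemma 14, $c$ agrees on $S$ with an $s$-simple set, where $s$ depends on neither $c$ nor $S$. Write the indicator function of this set as
$$\beta^S\big(\operatorname{sign}p_1^S,\dots,\operatorname{sign}p_s^S\big).$$

Take an ultrafilter on the finite subsets of $E^r$ that contains $\{S:x\in S\}$ for every $x$, and take all limits along it. There are only finitely many possible functions $\beta^S$, so they have a limit $\beta$. The indicator function of $c$ is then $\beta(\sigma_1,\dots,\sigma_s)$, where $\sigma_i(x)=\lim\operatorname{sign}p_i^S(x)$.

It remains to describe the $\sigma_i$. Let $\ell^S$ be linear functionals on a space of dimension $N$. We claim that $\lim\operatorname{sign}\ell^S$ is determined by the signs of at most $N$ linear functionals. This is clear if $\ell^S=0$ on a set in the ultrafilter. Otherwise, scale the $\ell^S$ to norm 1 and let $\ell\ne0$ be their limit. Outside the kernel of $\ell$, the limiting sign is that of $\ell$. On the kernel, use induction on $N$.

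A polynomial of degree at most $s$ is a linear functional of the vector of $N=\binom{s+r}{r}$ monomials. So each $\sigma_i$ is determined by the signs of $N$ polynomials of degree at most $s$. Hence $C\subseteq R_{s^2N}$, and Theorem 2 is proved. ∎

This last implication depends on the model. If the exponential function were a unit cost operation, the vertical translates of $\{x_2\ge e^{x_1}\}$ would be polynomially learnable. Theorem 1(b) also holds on a Turing machine with rational inputs, as explained in the Appendix.

## 3. Occam's Razor and Noisy Labels

The hypotheses of $A$ grow with the sample. We next show that a sample can be fitted exactly by a hypothesis whose complexity depends on $n$ alone.

**Definition** (after [BEHW86]). An *Occam algorithm* for $\{C_n\}$ with *range dimension* $f(n,m)$ runs in polynomial time. On every $m$-sample of a concept in $C_n$ it returns a consistent hypothesis from a class $H_{n,m}\supseteq C_n$ of dimension at most $f(n,m)$.

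**Theorem 15.** For fixed $r$, the sequence $\{R_n\}$ has a probabilistic Occam algorithm with range dimension $O(n^r\log^2 2n)$. Its hypotheses have degree $\mathrm{poly}(n)$.

*Proof.* Run the algorithm of Lemma 12, and let $t=O(n^r)$ be the largest parameter it uses. All the voters lie in $R_N$, where $N=\mathrm{poly}(t)$ is known to the algorithm. Draw $k=O(\log2n)$ voters as in Lemma 14, and repeat until their majority is consistent. This takes at most two trials on average, and the result has degree at most $kN$.

Let $d=O(n^r)$ bound the dimension of $H_n$. Majorities of at most $k$ members of $H_n$ induce at most $k(eM/d)^{dk}$ subsets on $M\ge d$ points. So they form a class of dimension $O(dk\log2k)$. Adjoining $R_n$ does not change this order. ∎

No range dimension can be smaller than the dimension of $R_n$, so this is optimal apart from the logarithmic factors.

Because the partition ignores the labels, it remains useful when no concept fits the data.

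**Definition.** For a distribution $Q$ on pairs $(x,l)$ with $l\in\{0,1\}$, let $\operatorname{err}_Q(h)$ be the probability that the indicator function of $h$ at $x$ differs from $l$.

**Theorem 16.** Let $r$ be fixed. There is a probabilistic algorithm that, given $n,\varepsilon,\delta$ and
$$m=O\!\left(\frac{(n/\varepsilon)^r+\log(1/\delta)}{\varepsilon^2}\right)$$
examples from any distribution $Q$ on $E^r\times\{0,1\}$, runs in time $\mathrm{poly}(m)$ and with probability at least $1-\delta$ returns $h$ satisfying
$$\operatorname{err}_Q(h)\le\inf_{c\in R_n}\operatorname{err}_Q(c)+\varepsilon .$$

*Proof.* Weight the points by their frequencies in the sample, and form the partition with $t=\lceil(4\kappa n/\varepsilon)^r\rceil$. Label each block by majority. The result $h$ has the least sample error among the unions of these blocks.

Fix in advance a region $c\in R_n$ whose error is within $\varepsilon/4$ of the infimum. Some union of blocks agrees with $c$ on all sample points outside the mixed blocks. By Theorem 10, the sample error of $h$ therefore exceeds that of $c$ by at most $\varepsilon/4$.

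For a class of dimension $d\ge1$, a sample of size $O((d+\log(1/\delta))/\varepsilon^2)$ estimates all errors to within $\varepsilon/4$, with probability at least $1-\delta$ [T94]. Apply this to $B_t\cup\{c\}$, which has dimension $O(t)$ by Lemma 11. The four losses total $\varepsilon$. ∎

Finally, the dimension that must be fixed is that of the data, and the surrounding space may be large. By the *degree* of a complex affine variety we mean the sum of the degrees of its irreducible components. We use the following facts from [H83]:

- Degree is submultiplicative under intersections and products.
- Degree does not increase on passing to the closure of a linear image.
- A variety is the common zero set of polynomials whose degrees are at most its own.

**Theorem 17.** Let $k$ be fixed. Suppose the points drawn from a distribution $Q$ on $E^a\times\{0,1\}$ lie on a variety $V\subseteq\mathbb C^a$ of dimension at most $k$ and degree at most $\Delta$. There is a probabilistic algorithm that is given $n,\Delta,\varepsilon,\delta$, but not $V$, and with probability at least $1-\delta$ returns a hypothesis whose error is at most $\varepsilon$ above the infimum over the regions of degree at most $n$ in $E^a$. Its time is polynomial in $a,n,\Delta,1/\varepsilon$ and $\log(1/\delta)$, and its sample size does not depend on $a$.

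*Proof.* We project the data into $E^r$, where $r=2k+1$. After doubling $\Delta$, we may assume that $V$ is closed under complex conjugation.

Let $\Gamma$ be the Zariski closure of $\{\lambda(x-y):x,y\in V,\ \lambda\in\mathbb C\}$. It is the closure of a linear image of the cone over the projective closure of $V\times V$. So $\Gamma$ is a cone of dimension at most $r$ and degree at most $\Delta^2$.

Choose an $r\times a$ matrix $\pi$ with independent entries uniform in $\{1,\dots,L\}$, where $L=\lceil2r\Delta^2/\delta\rceil$. Intersect $\Gamma$ with the kernels of the rows in turn. At each stage there are at most $\Delta^2$ irreducible components. The next row vanishes on a given component of positive dimension with probability at most $1/L$. Hence $\Gamma\cap\ker\pi=\{0\}$ with probability at least $1-\delta/2$. Assume that this holds.

By compactness of the unit sphere, there is a $\gamma>0$ with $|\pi x-\pi y|\ge\gamma|x-y|$ for all $x,y\in V$. So $\pi$ maps $V$ homeomorphically onto its image. The image of a subvariety $W\subseteq V$ is closed and constructible, hence is a variety, and its degree is at most $\deg W$.

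If $x\in V$ and $\pi x$ is real, then $\pi\bar x=\pi x$, so $x$ is real. It follows that $\pi(W\cap E^a)$ is the set of real points of $\pi(W)$. This is the zero set of one real polynomial of degree at most $2\deg W$, obtained by summing the squared moduli of defining equations.

Now let $c$ be a union of cells of nonconstant polynomials $p_1,\dots,p_s$ of total degree at most $n$. Let $q_0$ be the real polynomial just described for $W=V$, and let $q_i$ be the one for $W=V\cap\{p_i=0\}$. Consider a cell of $q_0,\dots,q_s$ on which $q_0=0$. Its preimage in $V\cap E^a$ is connected, and on this preimage each $p_i$ vanishes everywhere or nowhere. So the preimage lies within one cell of the $p_i$.

Thus $\pi(c\cap V)$ is a region of degree at most $2\Delta(n+1)$ in $E^r$. Its error on the projected examples equals $\operatorname{err}_Q(c)$. Apply Theorem 16 to the projected examples, with this degree bound and with $\delta/2$ in place of $\delta$, and return $\pi^{-1}(h)$. ∎

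For example, all Boolean combinations of $n$ half-spaces in $E^a$ are polynomially learnable under every distribution on an unknown variety of fixed dimension and polynomial degree. Without a restriction on the data, even their intersections are hard to learn, assuming the hardness of certain lattice problems [KS09].

## 4. Open Problems

The hypotheses of Theorem 15 have nearly optimal dimension, but their degree is only bounded by a polynomial in $n$. Can a consistent region of degree $O(n)$ be found in polynomial time? Can Lemma 6 be made deterministic?

We have not tried to optimize the running time, and cylindrical decomposition makes its exponent grow quickly with $r$. An exponent linear in $r$ would match the growth of the dimension. We also do not know whether the sample size in Theorem 16 can be lowered to $O((n^r+\log(1/\delta))/\varepsilon^2)$ in polynomial time.

Theorem 2 leaves open the classification of sequences, where exponential degree need not prevent learning. The vertical translates of $\{x_2\ge x_1^{2^n}\}$ are easy to learn when $n$ is known. A natural test case is the plane regions bounded by curves with $n$ monomials and degree up to $2^n$. Are they polynomially learnable?

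## Appendix

*Measurability.* The uniform convergence theorems used above require some regularity of the hypothesis class. A member of $B_t$ is specified by a weighted set, a finite string of coin tosses, and a choice of blocks. These parameters range over a countable union of semialgebraic sets. Membership is decided from the parameters and the point by a real RAM program, so it is a Borel relation. Hence $B_t$, $H_n$ and the classes of finite votes over them are permissible in the sense of [P84, Appendix C], which suffices.

*Rational inputs.* If the sample points are rational, the algorithms of Theorems 1, 15, 16 and 17 also run in expected polynomial time on a probabilistic Turing machine, where the input length now counts bits. Each cut is a determinant of polynomial size formed directly from sample points. So its coefficients, and those of $F$, have polynomially many bits. Proposition 4 covers the construction of the blocks. The weights in Lemma 12 are integers of $O(\log 2m)$ bits before normalization.
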